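# Slack Matching Without Knowing the Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A quasi delay-insensitive circuit is correct whatever its gate delays are, but its buffers are placed for one set of delays. We ask how well a single placement can serve all of them. We consider systems of $N$ half-buffer processes with unconditional communication and $M\ge1$ initial messages. The process delays are constant but unknown, and the added buffers are weak-condition half-buffers no slower than any process. We compute in polynomial time a placement whose cycle time is, for every choice of delays, within a factor $20\min(N^{1/5},\sqrt M)$ of the optimum for those delays. Both exponents are best possible. If each process delay lies between the buffer delay and $\rho$ times that delay, the worst-case factor over systems of all sizes is exactly $\rho$.**

## I. Introduction

Slack matching adds buffers to the channels of an asynchronous system to lower its cycle time. Prakash and Martin [13] solve this problem for quasi delay-insensitive (QDI) circuits with a mixed integer linear program whose coefficients are the delays of the processes. The QDI discipline makes correctness independent of those delays. We ask whether slack matching can be made independent of them too.

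The *regret* of a placement of buffers is the worst ratio, over all delays, of its cycle time to that of the best placement for those delays. We use the five half-buffer reshufflings of [13], with one output signal and one acknowledge signal per process. The added buffers have unit delays. Every other delay is an unknown constant between $1$ and $\rho$, where $\rho=\infty$ means that there is no upper limit. Section II states the model in full.

Let the system have $N$ processes and $M$ initial messages. Let $T$ be the largest ratio of channels to messages on a ring, with $T=1$ if there is no ring. Put

$$\sigma=\min(\rho,T),\qquad \Phi(N,T,\rho)=\max\Big\{1,\ \min\big(\sigma,\ (N\sigma/T^2)^{1/4}\big)\Big\}.$$

Since $\sigma\cdot N\sigma/T^2\le N$, we have $\Phi\le N^{1/5}$. We prove the following.

1) Every system has a placement of regret at most $20\Phi$. This is tight up to a constant factor, jointly in $N$, $T$ and $\rho$. With unrestricted delays, the worst-case regret is therefore $\Theta(N^{1/5})$.
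2) Every system with $M\ge1$ has a placement of regret at most $20\sqrt M$, whatever its size. With unrestricted delays, a square mesh with one feedback path can force regret $\sqrt M/20$.
3) For finite $\rho$, the supremum over all systems of the least regret is exactly $\rho$. Thus, on some systems, a 20% uncertainty in the delays costs essentially 20% in cycle time, although every one of the possible delay assignments could be slack matched to the same target.

The first result also shows that one placement is within a constant factor of optimal for all delays when $T=O(1)$ or $T=\Omega(N)$.

### A. Motivation

Consider a long pipeline in parallel with a single channel. If the pipeline is slower than expected, it must hold more messages to sustain its throughput. The single channel must then hold more messages as well, so it needs buffers. In a feed-forward system, we can add them as a precaution.

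Now put many such pairs in series on a ring. The ring may have enough messages to absorb one slow pipeline, provided that the channel beside it is buffered. It may not have enough to absorb the latency of buffers beside every pipeline. A designer who does not know which pipeline is slow loses either way.

The loss is limited because a single slow process cannot create a large demand for storage: it also slows down the optimal design. A large demand must come from a long path, and halting any process near the end of that path would make messages pile up on the same channel. Our algorithm therefore halts each process in turn and places buffers according to the resulting backlogs. These depend only on the process graph and the initial messages.

### B. Outline

Section II describes the timing model. Section III gives sufficient conditions for a placement to be nearly optimal, and section IV turns them into algorithms. Section V presents two families of examples that give matching lower bounds. Section VI discusses prior work, and section VII concludes.

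## II. Event-Rule Model

### A. Systems

A system has a finite, connected, directed *process graph* $G=(V,E)$, with $N=|V|$. Channel $e$ carries $m_e\in\{0,1\}$ initial messages, and $M=\sum_e m_e$. A *ring* is a simple directed cycle. We write $m(C)$ for the sum of $m$ over $C$, and likewise for other quantities. Every ring is required to have $m(C)\ge1$.

*Assumption 1:* Each process uses each of its channels once per cycle. It drives all its outputs with one signal $ro$, and acknowledges all its inputs with one signal $lo$. It follows one of the reshufflings PCHB, WCHB, B1, B4 and B5 of Lines [9]. Different processes may follow different reshufflings.

The event-rule (ER) system has four transitions for each process $v$, namely $v.ro{\uparrow}$, $v.lo{\uparrow}$, $v.ro{\downarrow}$ and $v.lo{\downarrow}$. Its rules are listed in the appendix. *Internal* rules order the transitions of one process. For a channel $e=(u,v)$, *forward* rules lead from $u$ to $v$, and *backward* rules lead from $v$ to $u$. The forward rules always include the *rising forward rule* $u.ro{\uparrow}\to v.ro{\uparrow}$.

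Define the *weight* $\omega$ of a rule to be its occurrence index offset, increased by $\frac12$ if it leads from a rising to a falling transition, and decreased by $\frac12$ in the opposite case. The corrections cancel around any cycle. The weights are as follows.

| Rule | Weight |
|---|---|
| forward rule of $e$ | $m_e$ |
| backward rule of $e$ | $\frac12-m_e$ |
| internal, between two rising or two falling transitions | $0$ |
| any other internal rule | $\frac12$ |

The appendix verifies two facts.

- **(F1)** Any transition of a process reaches any other by an internal path of weight at most $1$.
- **(F2)** Every rule lies on a closed path of weight $1$.

Paths may repeat vertices unless they are called simple. If rule $r$ has delay $\delta(r)$, then by Burns [2] the cycle time is

$$\tau=\max_{\text{cycles }Z}\frac{\delta(Z)}{\omega(Z)}.\tag{1}$$

A cycle of nonpositive weight means deadlock, and we then set $\tau=\infty$.

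### B. Placements and Regret

A *placement* $n\in\mathbb N^E$ inserts $n_e$ buffers on channel $e$, dividing it into $n_e+1$ *links*. Any initial message stays on the first link. The rules of the buffered system that end in an original process correspond one to one to the rules of the original system.

*Assumption 2:* The added buffers are WCHBs, and every rule ending in a buffer has delay $1$. A *delay assignment* $\delta$ gives each rule of the original system an arbitrary finite delay between $1$ and $\rho$. The rule keeps this delay under every placement.

Let $\delta_{\max}$ be the largest delay, and let $\delta_0$ be the assignment in which all delays are $1$. Write $\tau(n,\delta)$ for the cycle time of the buffered system. The optimal cycle time and the regret of $n$ are

$$\tau^*(\delta)=\inf_n\tau(n,\delta),\qquad \Gamma(n)=\sup_\delta\frac{\tau(n,\delta)}{\tau^*(\delta)}.$$

### C. Markings and Margins

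A *marking* is a vector of the form $x_{(u,v)}=m_{(u,v)}+h(v)-h(u)$, where $h:V\to\mathbb R$. Convex combinations of markings are markings. For any $c\in\mathbb R^E$,

$$c(C)\le m(C)\text{ for every ring }C\quad\Longrightarrow\quad\text{some marking satisfies }x\ge c.\tag{2}$$

To see this, let $h(v)$ be the largest value of $c(P)-m(P)$ over paths $P$ ending at $v$. In particular, we can fix a marking $x^0$ with $x^0_e\ge1/T$ for all $e$.

Replacing $m$ by a marking $x$ in the table of weights changes the weight of no cycle. In a buffered system we may also divide $x_e$ among the links of $e$ into arbitrary real shares, by choosing $h$ on the buffers.

Given such shares and a real function $p$ on transitions, the *margin* of a rule $s\to t$ is its new weight plus $p(t)-p(s)$. The margins around a cycle sum to its weight. By (1), *if every rule has margin at least its delay divided by $\tau_0$, then the cycle time is at most $\tau_0$.*

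## III. Sufficient Conditions for Small Regret

We begin with the placement that spreads a marking evenly, at no more than a quarter of a message per link. Call $\delta$ a *forward assignment* if all internal and backward rules have delay $1$, and the forward rules of each channel $e$ have a common delay $f_e$.

*Lemma 1:* Let $x$ be a positive marking, and let $n_e=\lceil4x_e\rceil-1$.

(a) If $x_e\ge1/T$ for all $e$, then $\tau(n,\delta)\le16T\delta_{\max}$ for every $\delta$.

(b) Suppose that all processes are WCHBs, that $\tau_0\ge8$, and that $\delta$ is a forward assignment with $f_e\le\tau_0\min(x_e,\frac18)$ for all $e$. Then $\tau(n,\delta)\le\tau_0$.

*Proof:* Divide $x_e$ equally among the links of $e$. Each share $z_e$ lies between $\min(x_e,\frac18)$ and $\frac14$. For $0<\varepsilon\le\frac18$, let $p=\varepsilon$ on the targets of internal rules of weight zero, and $p=0$ elsewhere.

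Every internal rule has margin at least $\varepsilon$. Every backward rule has margin at least $\frac14-\varepsilon\ge\varepsilon$. A forward rule has margin at least $z_e-\varepsilon$, and exactly $z_e$ if all processes are WCHBs. Take $\varepsilon=1/(16T)$ for (a), and $\varepsilon=1/\tau_0$ for (b). ■

Next we bound the optimum from below. Let $H$ be the graph of internal and forward rules of the original system. Its weights are nonnegative and its cycles have positive weight. Define

$$\lambda=\lambda(\delta)=\max\Big\{\delta_{\max},\ \max_{\text{cycles }Z\text{ of }H}\frac{\delta(Z)}{\omega(Z)}\Big\}.$$

*Lemma 2:* $T\le\lambda(\delta)\le\tau^*(\delta)$.

*Proof:* We have $\lambda\ge1$. The rising forward rules around a ring $C$ have delay at least $|C|$ and weight $m(C)$, so $\lambda\ge T$.

Fix any placement. Applying (F2) to the buffered system gives $\tau\ge\delta_{\max}$. The forward rules into a WCHB lead from $ro{\uparrow}$ to $ro{\uparrow}$ and from $ro{\downarrow}$ to $ro{\downarrow}$. Hence every cycle of $H$ extends through the buffers to a cycle with the same weight and no smaller delay. ■

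We now measure how much storage the assignment $\delta$ calls for. The *load* of a rule is $\ell(r)=\delta(r)/\lambda$. Since $\lambda\ge\max(\delta_{\max},T)$, every load is at most

$$\kappa:=\sigma/T\le1.$$

Let $\pi(t)$ be the largest value of $\ell(Q)-\omega(Q)$ over paths $Q$ of $H$ ending at $t$, including the empty path. No cycle of $H$ has positive value, so a simple path attains the maximum. It follows that $0\le\pi\le4N$. For every path $Q$ of $H$ from $s$ to $t$,

$$\pi(t)\ge\pi(s)+\ell(Q)-\omega(Q).\tag{3}$$

By (F1), $\pi$ varies by at most $1$ within a process.

The *demand* of channel $e=(u,v)$ is

$$y_e=\min_{r:\,s\to t}\big(m_e+\pi(t)-\pi(s)-\ell(r)\big),\tag{4}$$

where $r$ ranges over the forward rules of $e$. From (3) and the rising forward rule,

$$0\le y_e\le m_e+\pi(v.ro{\uparrow})-\pi(u.ro{\uparrow}).\tag{5}$$

The demands depend on $\delta$. The next lemma needs only upper bounds on them.

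*Lemma 3:* Let $K\ge1$, let $x$ be a marking with $x_e\ge1/(2T)$, and let $0\le Y_e\le10K^2Tx_e$ for all $e$. Put

$$n_e=\Big\lceil4x_e+\frac{Y_e}{5K}\Big\rceil.\tag{6}$$

Then $\tau(n,\delta)\le20K\lambda(\delta)$ for every $\delta$ whose demands satisfy $y\le Y$.

*Proof:* The idea is that running $K$ times slower divides each demand by $K$, and also lets each ring carry $K$ times as many buffers.

Let $\eta=1/(20K)$, and give rules ending in a buffer the load $1/\lambda$. It suffices to give every rule $r$ a margin of at least $\eta\ell(r)$. Any margin of at least $\eta$ is enough.

Use the marking $(1-\eta)x+\eta m$. On $e=(u,v)$, give each of the first $n_e$ links the share

$$z_e=\frac{(1-\eta)x_e+\eta y_e}{n_e},$$

and give the last link the remainder, $\eta(m_e-y_e)$. By (6),

$$4(x_e+\eta Y_e)\le n_e\le1+4x_e+2KTx_e\le8KTx_e.$$

Therefore

$$\frac14\ \ge\ z_e\ \ge\ \frac{1-\eta}{8KT}\ \ge\ \frac\eta T\ \ge\ \frac\eta\lambda.$$

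Set $p=\eta\pi$ on the original processes. For each buffer $b$ on $e$, set

$$p(b.ro{\uparrow})=\eta\pi(u.ro{\uparrow}),\qquad p(b.lo{\uparrow})=p(b.ro{\uparrow})+\eta,$$

and do the same with $\downarrow$ in place of $\uparrow$. Then $p$ varies by at most $2\eta$ within any process or buffer. There are four kinds of rule to check.

1) *Internal rules.* In an original process, $\omega\ge0$ and (3) give
$$\omega+\eta(\pi(t)-\pi(s))\ge\eta(\omega+\pi(t)-\pi(s))\ge\eta\ell.$$
In a buffer, the margin is either $\eta$ or at least $\frac12-2\eta$.

2) *Forward rules ending in a buffer.* The margin is $z_e\ge\eta/\lambda$.

3) *Forward rules on a last link.* The rule corresponding to $r:s\to t$ has margin $\eta(m_e-y_e+\pi(t)-\pi(s))$. By (4), this is at least $\eta\ell(r)$, with equality for some rule of the link.

4) *Backward rules.* By 2) and 3), each link has a forward rule of margin at most $\frac14$. The weights of a forward and a backward rule on one link sum to $\frac12$, so their margins sum to at least $\frac12-4\eta$. Each backward margin is therefore at least $\frac14-4\eta\ge\eta$. ■

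## IV. Placement Algorithms

### A. Bounding Demands by Backlogs

For processes $w$ and $v$, let $D_w(v)$ be the least number of initial messages on a path from $w$ to $v$, truncated at $4N$. If there is no such path, $D_w(v)=4N$. For $e=(u,v)$, define

$$b^w_e=m_e+D_w(u)-D_w(v),\qquad B_e=\sum_{w\in V}b^w_e.$$

Each $b^w$ is a nonnegative marking. It is the backlog that results if $w$ is halted, the channels are unbounded, and every other process completes as many cycles as it can, up to $4N$. It does not depend on the delays.

*Lemma 4:* For every delay assignment and every channel, $y_e\le1+4\sqrt{\kappa B_e}$.

*Proof:* We show that a large demand is witnessed by many processes, each with a large backlog.

Let $e=(u,v)$, let $t=v.ro{\uparrow}$, and suppose that $g=y_e-1>0$. By (5), $\pi(t)\ge g$. A simple path $Q$ attaining $\pi(t)$ thus has load at least $g$, and so has at least $g/\kappa$ rules.

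Let $s$ be a transition of $Q$ at most $g/(2\kappa)$ rules before its end, and let $w$ be the process containing $s$. The part of $Q$ after $s$ has load at most $g/2$. Its forward rules trace a path in $G$ from $w$ to $v$, so its weight is at least $D_w(v)$. The part before $s$ has value at most $\pi(s)$. Hence

$$\pi(t)\le\pi(s)+\frac g2-D_w(v).\tag{7}$$

We also have

$$\pi(u.ro{\uparrow})\ge\pi(s)-1-D_w(u).\tag{8}$$

If $D_w(u)=4N$, this holds because the right side is negative. Otherwise, go from $s$ to $w.ro{\uparrow}$ by (F1), follow rising forward rules to $u.ro{\uparrow}$ along a path with $D_w(u)$ messages, and apply (3).

Substituting (7) and (8) into (5) gives $g+1\le b^w_e+g/2+1$, so $b^w_e\ge g/2$.

There are at least $g/(2\kappa)$ choices of $s$. Since $Q$ is simple, they lie in at least $g/(8\kappa)$ different processes. Thus $B_e\ge g^2/(16\kappa)$. ■

### B. Choosing the Placement

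*Theorem 1:* Under assumptions 1 and 2, every system has a placement of regret at most $20\Phi(N,T,\rho)\le20N^{1/5}$.

*Proof:* First suppose that $\sigma\le(N\sigma/T^2)^{1/4}$, so that $\Phi=\sigma$. Use the placement of lemma 1(a) for the marking $x^0$. The product $T\delta_{\max}$ is at most $\lambda\rho$ and at most $T\lambda$. By lemma 2,

$$\tau(n,\delta)\le16\sigma\lambda\le16\Phi\,\tau^*(\delta).$$

Otherwise, let $K=\Phi$, so that $K^4\ge N\kappa/T$. Put

$$x_e=\frac12\Big(x^0_e+\frac{B_e}N\Big),\qquad Y_e=1+4\sqrt{\kappa B_e}.$$

The vector $x$ is a convex combination of markings, and $2Tx_e\ge1$. Therefore

$$\kappa B_e\le2\kappa Nx_e\le4\kappa NTx_e^2\le4K^4T^2x_e^2,$$

which gives

$$Y_e\le2Tx_e+8K^2Tx_e\le10K^2Tx_e.$$

By lemma 4, $y\le Y$ for every $\delta$. By lemmas 2 and 3, placement (6) has regret at most $20K$. ■

*Theorem 2:* Under assumptions 1 and 2, every system with $M\ge1$ has a placement of regret at most $20\sqrt M$.

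*Proof:* Number the strongly connected components of $G$ in topological order, and let $\iota(v)$ be the number of the component containing $v$. For $e=(u,v)$, put

$$x_e=x^0_e+(4N+1)(\iota(v)-\iota(u)).$$

This is a marking with $x_e\ge1/T$.

If $e$ lies on no ring, (5) gives $y_e\le4N+1\le x_e$, and we take $Y_e=4N+1$. If $e$ lies on a ring $C$, summing (5) around $C$ gives $y_e\le m(C)\le M$, and we take $Y_e=M\le MTx_e$. Apply lemmas 2 and 3 with $K=\sqrt M$. ■

### C. Computing the Placement

Both placements can be found with $O(N|E|)$ arithmetic operations, counting roots and rounding. If there is a ring, $1/T$ is the minimum cycle mean of $m$, which Karp's algorithm [6] finds within this bound. The marking $x^0$ needs one Bellman–Ford computation. Each $D_w$ needs one breadth-first search with edge lengths $0$ and $1$. The remaining steps are explicit formulas.

## V. Lower Bounds

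All processes in this section are WCHBs, and all delay assignments are forward assignments. The positions of initial messages along an unbranched pipeline affect no cycle weight, so we specify only their number.

*Lemma 5:* In such a system, the following hold.

(a) If $\tau_0\ge8$, $f_e\le\tau_0/8$ for all $e$, and $f(C)\le\tau_0m(C)$ for every ring, then $\tau^*(\delta)\le\tau_0$.

(b) Let a closed path in the undirected version of $G$ traverse the channels $W^+$ forward and the channels $W^-$ backward. Suppose that $W^-$ carries no initial messages. Then every placement satisfies

$$\tau(n,\delta)\ \ge\ \frac{f(W^+)+n(W^+)}{m(W^+)+|W^-|+\frac12n(W^-)}.$$

*Proof:* Part (a) follows from (2), with $c=f/\tau_0$, and lemma 1(b).

For (b), cross each $e\in W^+$ by rising forward rules. They have total delay $f_e+n_e$ and weight $m_e$.

To cross $e=(u,v)\in W^-$, start at $v.ro{\uparrow}$. Alternately take the internal rule from $ro$ to $lo$, of weight $0$, and a backward rule, of weight $\frac12$. After $n_e+1$ links we reach $u.ro{\uparrow}$ or $u.ro{\downarrow}$. In the latter case, an internal path of weight $\frac12$ leads to $u.ro{\uparrow}$. The crossing thus has weight at most $1+n_e/2$.

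The resulting closed path of rules decomposes into cycles, and (1) gives the bound. ■

### A. Example I: A Ring of Detours

Choose positive integers $a,R,L$ and $\tau_0\ge8$, and a real number $\varphi$, such that

$$1\le\varphi\le\min(\rho,\tau_0/8),\qquad4(a+1)\le L\le a\tau_0,\qquad\varphi L\le R\tau_0.\tag{9}$$

Let $k=R\tau_0$, and take processes $v_0,\dots,v_k$. Join $v_{i-1}$ to $v_i$ in two ways: by a *direct* channel with no messages, and by a *detour* of $L$ channels with $a$ messages. Join $v_k$ to $v_0$ by a return path of $k$ channels with $3R$ messages.

The system is planar, and no process has more than two inputs or two outputs. There are $k(L+1)$ processes. A ring that uses $j$ detours has $2k+j(L-1)$ channels and $3R+ja$ messages, so $\frac23\tau_0\le T\le\tau_0$.

There is a marking with value $1/\tau_0$ on direct channels, $2/\tau_0$ on return channels, and $(a+1/\tau_0)/L$ on detour channels. All these values lie in $[1/\tau_0,\frac14]$. By lemma 1(b), the system without any buffers is free of deadlock and meets the target $\tau_0$ under $\delta_0$.

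*Lemma 6:* The regret $\Gamma$ of any placement on this system satisfies

$$\Gamma\cdot\Big(a+\frac32\Gamma\Big)\ \ge\ \frac{\varphi L}{\tau_0}.\tag{10}$$

*Proof:* For $1\le i\le k$, let $\delta_i$ have $f_e=\varphi$ on detour $i$ and $f_e=1$ elsewhere. A ring with $j$ detours then has

$$f(C)\le2k+jL+\varphi L\le\tau_0(3R+ja).$$

By lemma 5(a), $\tau^*(\delta_i)\le\tau_0$. Thus $\tau(n,\delta_i)\le\Gamma\tau_0$ for all $i\ge0$.

Let direct channel $i$ have the fewest buffers, say $\nu$. Apply lemma 5(b) under $\delta_0$ to the ring that uses no detours. This gives $\Gamma\tau_0\ge k(\nu+2)/(3R)$, so $\nu+2\le3\Gamma$.

Now apply lemma 5(b) under $\delta_i$, going forward along detour $i$ and back along direct channel $i$. This gives

$$\Gamma\tau_0\ \ge\ \frac{\varphi L}{a+1+\nu/2}\ \ge\ \frac{\varphi L}{a+\frac32\Gamma}.\qquad■$$

We use this family twice. The first use shows that theorem 1 is tight in all its parameters. Regret is never below $1$, so only large values of $\Phi$ need an example.

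*Theorem 3:* Let $N_0,T_0$ be positive integers with $\Phi_0:=\Phi(N_0,T_0,\rho)\ge8$. There is a system with at most $N_0$ processes and $\frac23T_0\le T\le T_0$ on which every placement has regret at least $\Phi_0/32$. In particular, for $\rho\ge N_0^{1/5}\ge8$, some system with at most $N_0$ processes forces regret at least $\lfloor N_0^{1/5}\rfloor/32$.

*Proof:* Let $\sigma_0=\min(\rho,T_0)$, and take

$$\tau_0=T_0,\quad\varphi=\frac{\sigma_0}8,\quad a=\Big\lfloor\frac{\Phi_0}8\Big\rfloor,\quad R=a^2,\quad L=\Big\lfloor\frac{R\tau_0}\varphi\Big\rfloor.$$

Since $1\le a\le\varphi\le\tau_0/8$, we have $8a^2\le L\le a\tau_0$, and (9) holds. Using $(8a)^4\le\Phi_0^4\le N_0\sigma_0/T_0^2$, the number of processes is

$$R\tau_0(L+1)\le\frac{16a^4T_0^2}{\sigma_0}\le N_0.$$

As $L\ge8$, the right side of (10) is at least $\frac89a^2$. If $\Gamma\le a/2$, the left side is at most $\frac78a^2$, which is too small. Hence $\Gamma>a/2\ge\Phi_0/32$.

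For the last claim, take $T_0=\lfloor N_0^{1/5}\rfloor$, which gives $\Phi_0=T_0$. ■

The second use gives an exact constant.

*Theorem 4:* For every finite $\rho\ge1$, the supremum of $\inf_n\Gamma(n)$ over systems satisfying assumptions 1 and 2 is $\rho$.

*Proof:* In any system, and for any delay assignment, (1) gives $\tau(n,\delta)\le\rho\,\tau(n,\delta_0)$ and $\tau^*(\delta)\ge\tau^*(\delta_0)$. Optimizing the placement for $\delta_0$ therefore shows that $\inf_n\Gamma(n)\le\rho$.

For the converse, take $\varphi=\rho$, $\tau_0=8\lceil\rho\rceil$, $L=a\tau_0$ and $R=a\lceil\rho\rceil$. These satisfy (9). By (10), every placement has

$$\Gamma\ge\frac{\rho}{1+3\rho/(2a)},$$

which tends to $\rho$ as $a$ grows. ■

### B. Example II: A Mesh with Feedback

In example I, the two sides of a fork differ in length and in their initial messages. Large regret also occurs when they agree in both.

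Let $q\ge2$ be an integer. Take a square mesh whose rows and columns are numbered $0,\dots,q^3$, with channels directed rightward and downward and no initial messages. Join the bottom right corner to the top left corner by a return path of $4q^2$ channels with $M=q^2$ messages.

*Theorem 5:* If $\rho\ge q$, every placement on this system has regret greater than $\sqrt M/20$.

*Proof:* We slow down several vertical segments, arranged so that a directed path can use only one of them while a path with a few backward steps can use them all.

Let $\tau_0=8q$. There is a marking with value $1/\tau_0$ on mesh channels and $\frac3{16}$ on return channels. By lemma 1(b), the unbuffered system meets $\tau_0$ under $\delta_0$.

Fix a column $c$ with $q\le c\le q^3$. For $0\le i<q$, let segment $i$ consist of the $q^2$ vertical channels in column $c-i$ between rows $iq^2$ and $(i+1)q^2$. Let $\delta_c$ have $f_e=q$ on these segments and $f_e=1$ elsewhere.

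Lower segments lie further to the left, so a ring uses channels of at most one segment. Hence every ring has

$$f(C)\le2q^3+4q^2+q^3\le\tau_0M,$$

and $\tau^*(\delta_c)\le\tau_0$ by lemma 5(a).

Let a placement have finite regret $\Gamma$. Each full row lies on a ring. By lemma 5(b) under $\delta_0$, each row therefore has at most $\Gamma\tau_0M=8\Gamma q^3$ buffers.

Let $W_c^-$ consist of the $q-1$ horizontal channels that join the bottom of one segment to the top of the next. As $c$ varies, these sets are disjoint and lie in the same $q-1$ rows. There are at least $q^3/2$ choices of $c$, so one of them has $n(W_c^-)\le16\Gamma q$.

For this $c$, follow the top row to column $c$. Descend all the segments, crossing $W_c^-$ backward between them. Then close the path along the bottom row and the return path. The segments have total delay $q^4$, so lemma 5(b) gives

$$8q\,\Gamma\ \ge\ \tau(n,\delta_c)\ \ge\ \frac{q^4}{q^2+q+8\Gamma q}.$$

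Thus $8\Gamma(2q+8\Gamma)\ge q^2$. If $\Gamma\le q/20$, the left side is at most $0.96q^2$, a contradiction. ■

## VI. Prior Work

Burns [2] introduced ER systems and proved (1). Lines [9] classified the reshufflings and studied how throughput depends on the number of messages in a pipeline. Manohar and Martin [10] gave conditions under which adding buffers preserves correctness.

The closest work is that of Prakash and Martin [13], whose setting we adopt. Our margins are Burns's linear constraints, normalized by the cycle time. Lemma 1 is a coarse form of the dynamic slack conditions in [9], [13], and lemmas 2 and 5 are standard critical cycle arguments. Beerel et al. [1] also give an integer program for slack matching. Prakash [12] proves the problem NP-complete, and Venkataramani and Goldstein [15] give a heuristic. All of these take the delays as input.

Several papers optimize slack under variable behavior. Gill, Gupta and Singh [5] treat hierarchical systems with choice, Najibi and Beerel [11] treat systems with modes, and Yahya and Renaudin [16] treat linear pipelines with time-varying delays. They optimize against a given model of the variation. Collins and Carloni [3] determine how the topology of a latency-insensitive system affects queue sizing and relay station insertion. We know of no earlier bound, beyond the immediate factor $\rho$, that compares one placement with the optimum for every delay assignment, and of no earlier lower bound on that ratio.

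Some of our tools come from other areas. Regret is the relative robustness criterion of Kouvelis and Yu [7]. Markings are real-valued retimings in the sense of Leiserson and Saxe [8]. For a strongly connected graph, $b^w$ is the blocking marking studied by Gaujal, Haar and Mairesse [4]. The averaging in lemma 4 is related to the observation, used by Ullman and Yannakakis [14], that sampled vertices tend to hit long paths.

## VII. Conclusions and Future Work

Under assumptions 1 and 2, slack matching cannot in general be made insensitive to delays. The worst-case loss is $\Theta(N^{1/5})$ in the number of processes and $\Theta(\sqrt M)$ in the number of initial messages. Placements attaining these orders come from shortest path computations. The lower bounds hold however much computation, and however many buffers, the designer may use.

We have not optimized the constants in theorems 1 and 2, and we have not tried to minimize the number of buffers. A natural next step is to approximate the least regret of a given system, which may be far below the worst case. Our lower bounds also use the fact that a chain of buffers has latency proportional to its capacity. Tree-structured FIFOs avoid this but need conditional communication, so they call for an extension of the model.

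## References

[1] P. A. Beerel, A. Lines, M. Davies, and N.-H. Kim. Slack matching asynchronous designs. In *Proc. ASYNC*, 2006.

[2] S. M. Burns. *Performance Analysis and Optimization of Asynchronous Circuits*. PhD thesis, Caltech, 1990.

[3] R. L. Collins and L. P. Carloni. Topology-based optimization of maximal sustainable throughput in a latency-insensitive system. In *Proc. DAC*, 2007.

[4] B. Gaujal, S. Haar, and J. Mairesse. Blocking a transition in a free choice net and what it tells about its throughput. *J. Computer and System Sciences*, 66, 2003. arXiv:0707.4372.

[5] G. Gill, V. Gupta, and M. Singh. Performance estimation and slack matching for pipelined asynchronous architectures with choice. In *Proc. ICCAD*, 2008.

[6] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23, 1978.

[7] P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

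[8] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica*, 6, 1991.

[9] A. M. Lines. *Pipelined Asynchronous Circuits*. Master's thesis, Caltech, 1995.

[10] R. Manohar and A. J. Martin. Slack elasticity in concurrent computing. In *Proc. Mathematics of Program Construction*, 1998.

[11] M. Najibi and P. A. Beerel. Slack matching mode-based asynchronous circuits for average-case performance. In *Proc. ICCAD*, 2013.

[12] P. Prakash. *Throughput Optimization of Quasi Delay Insensitive Circuits via Slack Matching*. PhD thesis, Caltech, 2008.

[13] P. Prakash and A. J. Martin. Slack matching quasi delay-insensitive circuits. In *Proc. ASYNC*, 2006.

[14] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Computing*, 20, 1991.

[15] G. Venkataramani and S. C. Goldstein. Leveraging protocol knowledge in slack matching. In *Proc. ICCAD*, 2006.

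[16] E. Yahya and M. Renaudin. Asynchronous linear-pipeline with time variable delays: performance modeling, analysis and slack optimization. HAL hal-00347972, 2008.

## Appendix

A process reads the $ro$ signals of its predecessors as $li$, and the $lo$ signals of its successors as $ri$. A wait applies to all the channels concerned, and is vacuous if there are none. Each reshuffling waits for $li\wedge\neg ri$, raises $ro$, and then raises $lo$. The reshufflings differ in their falling transitions.

| Reshuffling | Order | Waits for $\neg li$ | Waits for $ri$ |
|---|---|---|---|
| PCHB | $ro{\downarrow}$, then $lo{\downarrow}$ | $lo{\downarrow}$ | $ro{\downarrow}$ |
| WCHB | $ro{\downarrow}$, then $lo{\downarrow}$ | $ro{\downarrow}$ | $ro{\downarrow}$ |
| B1 | $lo{\downarrow}$, then $ro{\downarrow}$ | $lo{\downarrow}$ | $lo{\downarrow}$ |
| B4 | concurrent | $lo{\downarrow}$ | $ro{\downarrow}$ |
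| B5 | concurrent | both | both |

Internal rules join consecutive transitions of this loop. Those ending at $ro{\uparrow}$ have offset $1$, and the others have offset $0$.

On a channel $e=(u,v)$, the message produced in cycle $i$ of $u$ is consumed in cycle $i+m_e$ of $v$. This gives the following rules.

| Kind | Source | Target | Offset |
|---|---|---|---|
| forward | $u.ro{\uparrow}$ | $v.ro{\uparrow}$ | $m_e$ |
| forward | $u.ro{\downarrow}$ | each transition of $v$ that waits for $\neg li$ | $m_e$ |
| backward | $v.lo{\uparrow}$ | each transition of $u$ that waits for $ri$ | $-m_e$ |
| backward | $v.lo{\downarrow}$ | $u.ro{\uparrow}$ | $1-m_e$ |

Within a process, each rising transition reaches each falling one by a path of weight $\frac12$, and conversely. This proves (F1). It also proves (F2) for internal rules, since one turn of the loop has weight $1$.

A forward and a backward rule of the same channel have total weight $\frac12$. The rising forward rule and any backward rule are completed to a closed path by internal rules of total weight $\frac12$. The same holds for a falling forward rule together with the backward rule into $u.ro{\downarrow}$, or into $u.lo{\downarrow}$ if $u$ is a B1. This proves (F2) for the remaining rules.
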